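# On positive realizations of discrete-time polynomial systems on hypergraphs: a sharp square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which discrete-time polynomial systems can be rewritten, on a compact trapping region, as systems on a directed hypergraph with positive weights. The rewriting may add nodes, but it must reproduce every trajectory exactly, step for step, through a polynomial lifting and a linear readout. We prove that a system of degree at most $d\ge2$, with coefficients of arbitrary sign, admits such a realization by a positive tensor of order $d+1$ if and only if its maximal expansion rate is less than $\sqrt d$. The tensor can be chosen stochastic, and the given dynamics then takes place on the boundary of the new system's domain of attraction. The same threshold constrains every nonnegative tensor without a zero row. On $n$ nodes, its normalized iteration has expansion rate at most $\sqrt d$ almost everywhere, and topological entropy at most $\frac{n-1}{2}\log d$ on compact invariant subsets of the open simplex. The entropy bound is attained up to an additive constant depending only on $n$.

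**Index Terms.** Hypergraphs, polynomial systems, positive realization, Perron–Frobenius theorem, stochastic tensors, topological entropy.

## I. Introduction

Group interactions in contagion, ecology and chemistry lead to polynomial systems whose coefficients are the weights of a hypergraph [1], [2]. When the weights are nonnegative, Perron–Frobenius theory for tensors [3], [4] becomes available. Cui, Zhang, Jardón-Kojakhmetov and Cao [1] used positive Z-eigenvectors to obtain explicit regions of attraction for such systems in discrete time. They treat signed systems by taking absolute values of the weights, and they observe that the outcome depends on which tensors are chosen to represent the system. Exact regions are known for orthogonally decomposable tensors [5], and further spectral criteria have been developed in continuous time [6].

A basic question lies behind this approach. For matrices, Perron's theorem describes the dynamics: a positive stochastic matrix contracts the simplex exponentially. It also has a converse, since a dominant-pole condition allows a linear system with nonnegative impulse response to be realized with nonnegative matrices, possibly with more states [7]. For Z-eigenvectors of tensors, the theorem gives existence, but neither uniqueness nor convergence. What does positivity of the weights impose on the dynamics? Which signed systems become positive, without any loss, once their tensors are chosen well?

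Existing results do not settle this. Positive realization theory [7], [8] treats linear systems, while the realization theory of polynomial systems in [9] does not require positive weights. In continuous time, sign restrictions are compatible with arbitrary dynamics [10], but there is no bound on what must be accomplished in one step. The theorems of Pólya and Handelman give positive polynomials positive coefficients at the price of raising the degree [11], [12], which here means enlarging the hyperedges. Bernoulli factories use the same degree elevation [13]. We keep both the size of the hyperedges and the time step fixed.

*This paper makes three contributions.* First, we show that a polynomial system of degree at most $d$ has a positive stochastic realization of degree $d$ on every compact trapping region where its expansion rate is below $\sqrt d$ (Section IV). This is the main part of the work. Second, we show that the condition is necessary, even on non-uniform hypergraphs with nonnegative weights and a positive leading tensor (Section V). Together these results give a dynamical Perron–Frobenius theorem and its converse, with $\sqrt d$ in place of the matrix threshold $1$. Third, we bound the typical expansion rate and the entropy on the boundary of the domain of attraction of every positive uniform system (Section VI).

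The upper bounds have relatives in other fields. A square-root threshold appears in branching processes [14] and noisy circuits [15], and convexity limits the entropy of optimal policies in economics [16], [17]. Our construction uses the coin-tossing interpretation of Bernstein polynomials found in [13].

*Notation:* $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|\cdot\|_\infty$ is the maximum norm. Inequalities, $\log$ and $\exp$ act entrywise, and $\mathbf 1$ is the all-ones vector. The open simplex is $\Delta_n=\{z\in\mathbb R^n: z>0,\ \mathbf 1^\top z=1\}$. The $t$-th iterate of a map $g$ is $g^t$, and $Dg$ is its Jacobian. The letters $C,c$ denote positive constants that may change from line to line. Throughout, $d\ge2$ is an integer.

## II. Preliminaries on tensors and Bernstein polynomials

Let $\mathbb R^{[d+1,n]}$ be the space of cubical tensors of order $d+1$ and dimension $n$. For $I=(i_1,\dots,i_d)$, write $z_I=z_{i_1}\cdots z_{i_d}$ and
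$$(Az^d)_i=\sum_I A_{i,I}z_I .$$
The entry $A_{i,I}$ is the weight of the directed hyperedge through which the nodes in $I$ act on node $i$. Repeated nodes are allowed. The tensor is *positive* if all its entries are positive. It is *stochastic* if each column $A_{\cdot,I}$ is a probability vector. A system of degree $d$ on a hypergraph has the form
$$z^+=f(z)=A_dz^d+\dots+A_1z,\qquad A_j\in\mathbb R^{[j+1,n]}. \tag{1}$$
It is *uniform* if only $A_d$ is present.

Suppose that the tensors are nonnegative and that no component $f_i(z)=\sum_\alpha c_{i\alpha}z^\alpha$ vanishes identically. The map $F(u)=\log f(e^u)$ is then monotone and convex, as is well known [18]. More precisely, give the exponent $\alpha$ a probability proportional to $c_{i\alpha}e^{\alpha^\top u}$. Differentiation yields
$$\nabla F_i=\mathbb E\,\alpha\ge0,\qquad 1\le\mathbf 1^\top\nabla F_i\le d,\qquad v^\top\nabla^2F_i\,v=\operatorname{Var}(\alpha^\top v). \tag{2}$$

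For a vector $k$ with entries in $\{0,\dots,N\}$, let
$$B_{N,k}(\xi)=\prod_j\binom{N}{k_j}\xi_j^{k_j}(1-\xi_j)^{N-k_j}.$$
These polynomials sum to one and form a basis of the polynomials of degree at most $N$ in each variable. We need the following saddle-point estimate for coefficients in this basis.

**Lemma 1.** *Let $E=\sum_kb_kB_{N,k}$. For each $k$, with $q=k/N$,*
$$|b_k-E(q)|\le C\sup_\xi\frac{|E(\xi)-E(q)|}{(1+\|\xi-q\|^2)^{N/4}},$$
*where $\xi$ ranges over complex vectors and $C$ depends only on the number of variables.*

*Proof.* Subtracting a constant, assume $E(q)=0$. Consider first one variable. For $|\theta|<\pi$, put $\omega=1-q+qe^{\mathrm i\theta}$ and $\xi=qe^{\mathrm i\theta}/\omega$. Then $E(\xi)\omega^N=\sum_jb_jB_{N,j}(q)e^{\mathrm ij\theta}$, so
$$|b_k|\,B_{N,k}(q)\le\frac1{2\pi}\int_{-\pi}^{\pi}|E(\xi)|\,|\omega|^N\,d\theta .$$
With $v=q(1-q)$, we have $|\omega|^2=1-2v(1-\cos\theta)$ and $|\xi-q|^2=v(|\omega|^{-2}-1)$. Hence
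$$|\omega|^{N/2}\le(1+|\xi-q|^2)^{-N/4},\qquad |\omega|^{N/2}\le e^{-cNv\theta^2}.$$
Split $|\omega|^N$ into two equal factors and apply one bound to each. The integral of the second bound is at most $C(1+Nv)^{-1/2}$, which is at most $CB_{N,k}(q)$ by Stirling's formula. In several variables, substitute in each variable and use $\prod_j(1+|\xi_j-q_j|^2)\ge1+\|\xi-q\|^2$. ∎

## III. Polynomial systems and their realizations on hypergraphs

Consider
$$x^+=g(x),\qquad x\in\mathbb R^m, \tag{3}$$
where $g$ is a polynomial map with arbitrary real coefficients. Constant terms are allowed. A *trapping region* is a nonempty compact set $K$ with $g(K)\subset\operatorname{int}K$. It need not be convex or connected. The *expansion rate* on $K$ is
$$\Lambda=\lim_{t\to\infty}\Big(\max_{x\in K}\|Dg^t(x)\|\Big)^{1/t}.$$
The limit exists by submultiplicativity.

We call (1) a *realization of degree $d$* of (3) if there are a polynomial map $\phi:\mathbb R^m\to\mathbb R^n$ and a matrix $R$ such that
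$$f(\phi(x))=\phi(g(x)),\qquad R\phi(x)=x. \tag{4}$$
Thus $z(0)=\phi(x(0))$ gives $x(t)=Rz(t)$ for all $t$. Since $K$ has interior points, it suffices to check (4) on $K$. We say that the realization is

- *nonnegative* if all $A_j\ge0$ and $\phi>0$ on $K$;
- *positive* if, in addition, $A_d>0$;
- *positive stochastic* if it is uniform, $A_d$ is positive and stochastic, and $\phi(K)\subset\Delta_n$.

**Theorem 1.** *Let $K$ be a trapping region of (3). The following are equivalent.*

1. *There is a positive realization of degree $d$.*
2. *There is a positive stochastic realization of degree $d$.*
3. *There is a realization of degree $d$ with weights of arbitrary sign, and $\Lambda<\sqrt d$.*

*In particular, if $\deg g\le d$, a positive realization of degree $d$ exists if and only if $\Lambda<\sqrt d$.*

The implication 2 ⇒ 1 is immediate. Theorem 2 below gives 3 ⇒ 2, and Theorem 3 gives 1 ⇒ 3. For the last sentence, take $\phi(x)=(1,x)$ and homogenize $g$ to obtain a signed realization.

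## IV. Positive realizations on uniform hypergraphs

**Theorem 2.** *If (3) has a realization of degree $d$, and $\Lambda<\sqrt d$ on the trapping region $K$, then it has a positive stochastic realization of degree $d$.*

A stochastic realization is a rule that turns $d$ independent samples of the law $\phi(x)$ into one sample of $\phi(g(x))$, without knowing $x$. We first find a rule that turns $d^L$ samples into one sample of $\phi(g^L(x))$. That many samples locate $x$ to within about $d^{-L/2}$, which is accurate enough when $\Lambda<\sqrt d$. The difficulty is to make the rule exact, because $g^L$ may already have degree $d^L$ and leave no room for degree elevation. We then spread the rule over $L$ steps.

From the given realization we use only polynomial maps $\psi:\mathbb R^m\to\mathbb R^\ell$ and $G:\mathbb R^\ell\to\mathbb R^\ell$ such that $\deg G\le d$, $\psi\circ g=G\circ\psi$, and $x$ is an affine function of $\psi(x)$. Affine functions on a simplex are linear, so an affine change of $x$ affects neither this hypothesis nor the conclusion. We may therefore assume $K\subset(0,1)^m$.

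Fix a compact neighborhood $K_1\subset(0,1)^m$ of $K$ with $g(K_1)\subset K$. On $\mathbb C^m$, define
$$\rho(\xi)=\operatorname{dist}(\xi,K_1),\qquad w=1+\rho^2,\qquad \psi_t=\psi\circ g^t.$$
Also fix
$$\max(1,\Lambda)<\lambda_0<\lambda_1<\lambda_2<\sqrt d,\qquad \kappa=\frac{\log d}{\log\lambda_0}>2.$$

We use three elementary facts repeatedly. First, $\rho^2\le2\log w$ when $\rho\le1$. Second, a function of polynomial growth is bounded by a power of $w$ on $\{\rho\ge\delta\}$, for each $\delta>0$. Third, by the Schwarz lemma, a holomorphic function bounded by $C$ on a ball of radius $\delta$ about $\xi_0$ differs there from its value at $\xi_0$ by at most $2C\|\xi-\xi_0\|/\delta$.

The next lemma produces Bernstein coefficients that are governed by the values on $K_1$ alone.

**Lemma 2.** *There are a real polynomial $p$ with $0<p<1$ on $K$, a constant $c_0>0$, numbers $\tau_{N,k}\in[0,1]$ and points $x_{N,k}\in K_1$ with the following property. Let $h_N$ be real polynomials, indexed by an infinite set of positive integers, such that*
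$$|h_N|\le Cw^{c_0N}\ \text{ on }\mathbb C^m,\qquad |h_N|\le C\ \text{ on }\{\rho\le\delta_N\},$$
*where $C$ is independent of $N$ and $\delta_N\sqrt N\to\infty$. Then, for large $N$,*
$$h_N(x)=\sum_kb_{N,k}B_{N,k}(x,p(x)),\qquad b_{N,k}=\tau_{N,k}\,h_N(x_{N,k})+o(1),$$
*uniformly in $k\in\{0,\dots,N\}^{m+1}$.*

*Proof.* By the Weierstrass theorem, choose $p$ with $0<p<1$ on $K$ and $p\le-1$ on $[0,1]^m\setminus\operatorname{int}K_1$. Put
$$Q=[0,1]^{m+1},\qquad Q'=\{(x,y)\in Q:x\notin\operatorname{int}K_1\}.$$
Let $\nu(x,y)$ be a positive multiple of $y-p(x)$ with $|\nu|\le1/2$ on $Q$, and set $\chi=1-\nu^4$. Then $0<\chi\le1$ on $Q$, $\chi<1$ on $Q'$, and $\chi(x,p(x))=1$.

For $\zeta=(\xi,\xi')\in\mathbb C^m\times\mathbb C$, write $\sigma=\operatorname{dist}(\zeta,Q)$. Choose $\delta,\vartheta\in(0,1)$ such that $|\nu|\le1$ when $\sigma\le\delta$, and $|\chi|\le\vartheta$ on $\Omega=\{\operatorname{dist}(\zeta,Q')\le\delta\}$.

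Every complex $\nu$ with $|\nu|\le1$ satisfies $|1-\nu^4|\le1+256|\operatorname{Im}\nu|^4$. This is clear if $|\operatorname{Im}\nu|\ge|\nu|/4$. Otherwise $|\arg\nu^4|\le\pi/3$, and so $|1-\nu^4|\le1$. Since $\nu$ is real on $Q$, it follows that
$$|\chi|\le1+C\sigma^4\qquad(\sigma\le\delta). \tag{5}$$
If $\sigma\le\delta$ and $\zeta\notin\Omega$, the point of $Q$ nearest to $\zeta$ lies outside $Q'$, so $\rho(\xi)\le\sigma$. Hence there is $C_1\ge1$ such that

- $|\chi|\le(1+\sigma^2)^{C_1}$ everywhere;
- $w(\xi)\le(1+\sigma^2)^{C_1}$ outside $\Omega$;
- $w(\xi)\le C_1$ on $\Omega$.

Put $J=\lfloor N/(16C_1)\rfloor$. Choose $c_0\le1/(16C_1)$ so small that $C_1^{c_0N}\vartheta^J\to0$, and define
$$E_N(\zeta)=h_N(\xi)\chi(\zeta)^J.$$
Then $E_N\to0$ uniformly on $\Omega$, and $|E_N|\le C(1+\sigma^2)^{N/8}$ everywhere. In particular, $\deg E_N\le N/4$. By (5), for large $N$ we also have $|E_N|\le C$ when $\sigma\le\delta_N':=\min(\delta_N,N^{-1/4})$.

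Choose $\delta_N''$ with $\delta_N''/\delta_N'\to0$ and $\delta_N''\sqrt N\to\infty$. For $q\in Q$, use the Schwarz lemma when $\|\zeta-q\|\le\delta_N''$, and the global bound otherwise. The supremum in Lemma 1 is then at most
$$C\max\{\delta_N''/\delta_N',\ (1+(\delta_N'')^2)^{-N/8}\}\longrightarrow0 .$$
So the Bernstein coefficients of $E_N$ are $E_N(k/N)+o(1)$, uniformly in $k$.

If $k/N=(x,y)\notin Q'$, take $x_{N,k}=x$ and $\tau_{N,k}=\chi(x,y)^J$. Otherwise take $\tau_{N,k}=0$ and any $x_{N,k}\in K_1$. The identity $E_N(x,p(x))=h_N(x)$ finishes the proof. ∎

The next two lemmas turn the bound on $\Lambda$ into estimates in the complex domain.

**Lemma 3.** *With $C$ independent of $t$,*
$$\|\psi_t\|\le C\exp(Cd^t\rho^\kappa)\ \text{ on }\{\rho\le1\},\qquad \|\psi_t\|\le Cw^{Cd^t}\ \text{ on }\mathbb C^m.$$
*In particular, $\|\psi_t\|\le C$ on $\{\rho\le\lambda_0^{-t}\}$.*

*Proof.* We start with the last claim. Take $\max(1,\Lambda)<\lambda<\lambda_0$. Since $g(K_1)\subset K$, some $t_0$ satisfies $\|Dg^{t_0}\|<\lambda^{t_0}$ on $K_1$, and hence on a complex neighborhood $\{\rho\le\delta\}$. There, $\rho(g^{t_0}(\xi))\le\lambda^{t_0}\rho(\xi)$. Iterating shows that $g^t(\xi)$ is uniformly bounded when $\lambda^t\rho(\xi)\le\delta$. This covers $\{\rho\le\lambda_0^{-t}\}$ for all but finitely many $t$, which proves the claim.

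Let $\beta\ge1$ bound the sum of the absolute values of the coefficients of each $G_i$. Since $d\ge2$, induction gives
$$\beta\max(1,\|G^j(y)\|_\infty)\le\big(\beta\max(1,\|y\|_\infty)\big)^{d^j}. \tag{6}$$
If $\lambda_0^{-t}<\rho\le1$, choose $j<t$ with $\lambda_0^{-j-1}<\rho\le\lambda_0^{-j}$. Then $\|\psi_t\|=\|G^{t-j}(\psi_j)\|\le C^{d^{t-j}}$ and $d^{-j}\le d\rho^\kappa$. This proves the first estimate, and hence the second for $\rho\le1$. For $\rho\ge1$, apply (6) to $\psi_t=G^t\circ\psi$. ∎

**Lemma 4.** *Let $n_s=\lceil\lambda_1^{2s}\rceil$. There are real polynomial maps $a_s,r_s$ with $\psi_s=a_s+r_s$ and $\deg a_s\le mn_s$ such that, with $C$ independent of $s$,*
$$\|a_s\|\le Cw^{Cn_s},\qquad\|r_s\|\le Cw^{Cd^s},\qquad \lim_{s\to\infty}\ \sup_{\rho\le\lambda_2^{-s}}\|r_s\|=0 .$$

*Proof.* By Lemma 3 and the Schwarz lemma, $\psi_s$ is bounded by $C$ and is $C\lambda_0^s$-Lipschitz on $K_1$. Extend each component to $[0,1]^m$ with the same bounds, call the extension $\tilde\psi_s$, and put
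$$a_s=\sum_k\tilde\psi_s(k/n_s)B_{n_s,k},\qquad r_s=\psi_s-a_s.$$
The variance bound for binomial variables gives $\|r_s\|\le C\lambda_0^s/\sqrt{n_s}\to0$ on $K_1$. Moreover,
$$\|a_s(\xi)\|\le C\prod_j(|\xi_j|+|1-\xi_j|)^{n_s}.$$
Because $K_1\subset(0,1)^m$, we have $|\xi_j|+|1-\xi_j|\le1+C(\operatorname{Im}\xi_j)^2$ near $K_1$. So this quantity is at most $w^C$ everywhere. This proves the first bound, and Lemma 3 then gives the second.

Finally, $a_s$ and $\psi_s$ are uniformly bounded on $\{\rho\le\lambda_1^{-s}\}$. The Schwarz lemma gives $\|r_s\|\le o(1)+C(\lambda_1/\lambda_2)^s$ on $\{\rho\le\lambda_2^{-s}\}$. ∎

We can now realize a high iterate. The remainder $r_s$ is small but has high degree, so we give it nodes of its own.

**Lemma 5.** *There are a polynomial map $\phi$ with $\phi(K)\subset\Delta_n$, an integer $L\ge1$ and a positive stochastic tensor $H\in\mathbb R^{[d^L+1,n]}$ such that $x$ is a linear function of $\phi(x)$ and $\phi(g^L(x))=H\phi(x)^{d^L}$.*

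*Proof.* We shall fix $\varepsilon\in(0,1)$, then $\eta\in(0,1)$, then $s$, and finally let $L\to\infty$. The constants $C,c$ depend on none of these. The constants $C_s$ may depend on $\varepsilon,\eta,s$, but not on $L$. Write $\bar d=d^L$.

*Step 1: the nodes.* By Lemma 4 there is $\gamma\ge1$, independent of $s$, with $\|a_s\|_\infty<\gamma$ on $\{\rho\le\lambda_2^{-s}\}$. Take $s$ so large that $\|r_s\|_\infty<\eta$ on this set, that $mn_s\le d^s$, and that
$$M=\lfloor d^s/(m+\deg p)\rfloor\ge1.$$
Put $v=(a_s/\gamma,\ r_s/\eta)$, so that $\|v\|_\infty<1$ on $\{\rho\le\lambda_2^{-s}\}$. Let the components of $\phi$ be
$$\tfrac12B_{M,k}(x,p(x)),\quad k\in\{0,\dots,M\}^{m+1},\qquad\text{and}\qquad \frac{1\pm v_j(x)}{8\ell},\quad 1\le j\le2\ell .$$
Call the former *Bernstein nodes*, with *labels* $k$, and let $n$ be the total number of nodes. Then $\phi(K)\subset\Delta_n$. Also $x_j=\sum_k(k_j/M)B_{M,k}(x,p(x))$ is linear in $\phi$.

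Since $x$ is affine in $\psi$ and $\psi_s=G^s\circ\psi$, we can write $\phi_i=P_i\circ\psi$ with $\deg P_i\le d^s$. For $L\ge s$,
$$\phi_i\circ g^L=P_i\big(G^{L-s}(a_s+r_s)\big).$$
The polynomial $P_i(G^{L-s}(X+Y))$ has degree at most $\bar d$. The absolute values of its coefficients sum to at most $C_s(2\beta)^{\bar d}$, by the induction in (6) applied to this submultiplicative norm. Split it as $U_i(X,Y)+W_i(X,Y)$, where $U_i$ collects the monomials of degree at most $\varepsilon\bar d$ in $Y$.

*Step 2: high powers of the remainder.* The function $W_i(a_s,r_s)$ is a polynomial in $v$ of degree at most $\bar d$. The absolute values of its coefficients sum to at most $C_s(2\beta\gamma\eta^\varepsilon)^{\bar d}$. Each $v_j$, and the constant $1$, is a linear form in $\phi$ with coefficients of modulus at most $4\ell$.

Choose $\eta$ so that $8\ell\beta\gamma\eta^\varepsilon\le1/2$. Pad each monomial to degree $\bar d$ with factors $1$ and expand. This gives
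$$W_i(a_s,r_s)=\sum_{I\in\{1,\dots,n\}^{\bar d}}c_{i,I}\phi_I,\qquad|c_{i,I}|\le C_s2^{-\bar d}. \tag{7}$$
The bound on $v$ also gives
$$|W_i(a_s,r_s)|\le C_s2^{-\bar d}\quad\text{on }\{\rho\le\lambda_2^{-s}\}. \tag{8}$$

*Step 3: low powers of the remainder.* Put $h_i=U_i(a_s,r_s)-1/n$. We check the hypotheses of Lemma 2 with $N=M\lfloor\bar d/4\rfloor$, which satisfies $N\ge c\,d^s\bar d$ for $L\ge2$.

On $\{\rho\le\lambda_2^{-s}\}$, (8) and Lemma 3 give
$$|h_i|\le|P_i(\psi_L)|+C_s\le C_s\exp(Cd^s\bar d\rho^\kappa)\le C_s\,w^{Cd^s\bar d\,\lambda_2^{-s(\kappa-2)}}. \tag{9}$$
On the complement we have $w^{\lambda_2^{2s}}\ge2$, so Lemma 4 gives
$$|h_i|\le C_s(2\beta)^{\bar d}\big(Cw^{Cn_s}\big)^{\bar d}\big(Cw^{Cd^s}\big)^{\varepsilon\bar d}\le C_s\,w^{C\bar d(\lambda_2^{2s}+\varepsilon d^s)}.$$
Both final exponents of $w$ are at most
$$CN\big(\varepsilon+\lambda_2^{-s(\kappa-2)}+(\lambda_2^2/d)^s\big).$$
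Choose $\varepsilon$ with $C\varepsilon\le c_0/2$, then $\eta$ as in Step 2, and then $s$ so large that Step 1 applies and this exponent is at most $c_0N$. The map $\phi$ is now fixed.

For large $L$, the middle bound in (9) also gives $|h_i|\le C_s$ on $\{\rho\le\lambda_0^{-L}\}$, and $\lambda_0^{-L}\sqrt N\to\infty$. Lemma 2 and (8) therefore yield, as $L\to\infty$,
$$h_i=\sum_kb_{i,k}B_{N,k}(x,p(x)),\qquad b_{i,k}=\tau_{N,k}\Big(\phi_i(g^L(x_{N,k}))-\frac1n\Big)+o(1). \tag{10}$$

*Step 4: the tensor.* For $x\in K$, the numbers $\phi_I(x)$ are the law of a list $I$ of $\bar d$ independent draws from $\phi(x)$. Call $I$ *good* if at least $\lfloor\bar d/4\rfloor$ of its entries are Bernstein nodes. Each draw is a Bernstein node with probability $1/2$. Hence the probability $\pi_L$ of being good is independent of $x$ and tends to one.

For good $I$, let $k(I)$ be the sum of the labels of its first $\lfloor\bar d/4\rfloor$ Bernstein nodes. Independent binomial variables with a common success probability add to a binomial variable. So, conditionally on $I$ being good, $k(I)$ has the law $B_{N,k}(x,p(x))$. Define
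$$H_{i,I}=\frac1n+c_{i,I}+\begin{cases}b_{i,k(I)}/\pi_L,&I\text{ good},\\0,&\text{otherwise.}\end{cases}$$
Then
$$\sum_IH_{i,I}\phi_I=\frac1n+W_i(a_s,r_s)+h_i=\phi_i\circ g^L.$$

By (7), (10) and $g^L(K_1)\subset K$, all columns of $H$ lie uniformly within $o(1)$ of the convex hull of $\phi(K)\cup\{\mathbf 1/n\}$. This hull is a compact subset of $\Delta_n$ that does not depend on $L$. Finally, add $1-\sum_iH_{i,I}=o(1)$ to $H_{1,I}$. The identity is preserved, because
$$\sum_I\Big(1-\sum_iH_{i,I}\Big)\phi_I=1-\sum_i\phi_i\circ g^L=0.$$
For large $L$, the resulting tensor is positive and stochastic. ∎

*Proof of Theorem 2.* Take $\phi,L,H$ from Lemma 5. Let
$$S=(1-\varepsilon_0)\mathrm{Id}+\varepsilon_0\mathbf 1\mathbf 1^\top/n,$$
a positive stochastic matrix. Its inverse preserves coordinate sums and tends to the identity as $\varepsilon_0\to0$. Choose $\varepsilon_0>0$ so small that $S^{-j}\phi(K)\subset\Delta_n$ for $0\le j<L$, and $S^{1-L}H_{\cdot,I}\in\Delta_n$ for all $I$.

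A node of the new hypergraph is an array of symbols from $\{1,\dots,n\}$ with rows $j=0,\dots,L-1$, where row $j$ has length $d^{L-1-j}$. Let $\Psi(x)$ be the law of the array whose symbols are independent, those in row $j$ having the law $S^{-j}\phi(g^j(x))$. The map $\Psi$ is polynomial and is a positive probability vector on $K$. One of its marginals is $\phi(x)$, so $x$ is linear in $\Psi(x)$.

Given $d$ arrays, concatenate their corresponding rows, so that row $j$ has length $d^{L-j}$. Produce a new array by the following independent random choices.

- For $j<L-1$, obtain row $j$ from the concatenated row $j+1$ by replacing each symbol $i$ with a draw from $S_{\cdot,i}$.
- Draw the single symbol of row $L-1$ from $S^{1-L}H_{\cdot,I}$, where $I$ is the concatenated row $0$.

Every output has positive probability for every input. The transition probabilities thus form a positive stochastic tensor $A$ of order $d+1$.

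Suppose that the $d$ inputs are independent with law $\Psi(x)$. The output symbols depend on disjoint sets of input symbols, so they are independent. Those in row $j<L-1$ have the law $S^{-j}\phi(g^{j+1}(x))$. By Lemma 5, the same formula holds for $j=L-1$. Hence $A\Psi(x)^d=\Psi(g(x))$. ∎

**Remark 1.** The construction gives a directed hypergraph with a very large number of nodes. The set $\Psi(K)$ is forward invariant, but we do not claim that it attracts nearby states.

## V. The expansion bound on non-uniform hypergraphs

We now show that no choice of nodes, weights or smaller hyperedges can overcome the threshold. The lifting need not be polynomial.

**Theorem 3.** *Let the tensors in (1) be nonnegative, and let $K$ be a trapping region of (3). Suppose that $\phi$ is $C^2$ near $K$, and that on $K$ it is positive, has injective Jacobian and satisfies $f\circ\phi=\phi\circ g$. Then $\Lambda\le\sqrt d$. If $A_d>0$, then $\Lambda<\sqrt d$.*

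*Proof.* Choose $\tau_0>0$ such that the closed $\tau_0$-neighborhood of $g(K)$ lies in $K$. For $x\in g(K)$ and a unit vector $v$, put
$$y_t(\tau)=\log\phi(g^t(x+\tau v)),\qquad|\tau|\le\tau_0 .$$
These functions are bounded uniformly in $t,x,v$, and $y_{t+1}=F(y_t)$. Therefore
$$y_{t+1,i}'=\nabla F_i^\top y_t',\qquad y_{t+1,i}''=\nabla F_i^\top y_t''+(y_t')^\top\nabla^2F_i\,y_t'. \tag{11}$$
By (2) and induction, $y_t''\ge-Cd^t\mathbf 1$. Taylor's formula at $\pm\tau$ then gives
$$\tau|y_{t,i}'(0)|\le C+Cd^t\tau^2\qquad(0<\tau\le\tau_0).$$
Taking $\tau=\tau_0d^{-t/2}$ yields $\|y_t'(0)\|\le Cd^{t/2}$. Since $D\log\phi$ is uniformly injective on $K$, we obtain $\|Dg^t\|\le Cd^{t/2}$ on $g(K)$. Hence $\Lambda\le\sqrt d$.

Now let $A_d>0$. On the compact set $\log\phi(K)$, the probability of each monomial $z_j^d$ in (2) is bounded below. Writing $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$, we have there
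$$\mathbf 1^\top\nabla F_i\ge1+c,\qquad y^\top\nabla^2F_i\,y\ge c\operatorname{osc}(y)^2. \tag{12}$$
Neither $y_t'(0)$ nor $y_t''(0)$ can have all entries positive. Otherwise the entries of that derivative would have a positive lower bound on a fixed interval. By (11) and (12), this bound would grow by a factor $1+c$ at every later step, contradicting the boundedness of the $y_t$.

Applied to $\pm v$ at $t=0$, this shows that the nonzero vector $D(\log\phi)(x)v$ is not a multiple of $\mathbf 1$. By compactness, its oscillation is at least $c$, uniformly in $x\in g(K)$ and $v$. As $g(K)$ is forward invariant,
$$\operatorname{osc}(y_t'(0))\ge c\|Dg^t(x)v\|.$$
The same observation shows that $b_t=\min_iy_{t,i}''(0)\le0$. So (2), (11) and (12) give
$$b_{t+1}\ge d\,b_t+c\|Dg^t(x)v\|^2.$$
Divide by $d^{t+1}$ and sum, using $b_0\ge-C$ and $b_t\le0$. By homogeneity, for all $x\in g(K)$ and all $v$,
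$$\|v\|^2\le V(x,v):=\sum_{t\ge0}d^{-t}\|Dg^t(x)v\|^2\le C_2\|v\|^2$$
with a constant $C_2>1$. Finally,
$$V(g(x),Dg(x)v)=d\big(V(x,v)-\|v\|^2\big)\le d(1-1/C_2)\,V(x,v).$$
Iterating gives $\Lambda^2\le d(1-1/C_2)<d$. ∎

This completes the proof of Theorem 1.

**Remark 2.** For stochastic tensors, the bound has a familiar statistical meaning: $d$ independent samples carry $d$ times the Fisher information of one, and processing cannot increase it. The proof above does not need a conserved mass.

Theorem 1 also determines how large the hyperedges must be when the number of nodes is free. Let $d_\infty=\lim_t(\max(1,\deg g^t))^{1/t}$.

**Corollary 1.** *On a trapping region, a positive realization of degree $d$ exists if $d>\max(d_\infty,\Lambda^2)$. None exists if $d<d_\infty$ or $d\le\Lambda^2$.*

*Proof.* By (4), any realization gives $\deg g^t\le d^t\deg\phi$. Together with Theorem 3, this proves the second claim.

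If $d>d_\infty$, choose $L$ with $\deg g^L\le d^L$. Let $\phi$ list all products $\prod_{j=0}^{L-1}(g^j(x))^{\alpha_j}$ with multi-indices satisfying $|\alpha_j|\le d^{L-1-j}$. These include $1$ and the coordinates of $x$. Expanding $g^L$ in monomials shows that each $\phi_i\circ g$ is a linear combination of products of $d$ components of $\phi$. This is a signed realization, and Theorem 2 applies. ∎

**Corollary 2.** *Let $\deg g\le d$ and $g(0)=0$, and let all eigenvalues of $Dg(0)$ have modulus less than one. Every compact subset of the domain of attraction of the origin lies in a trapping region on which (3) has a positive stochastic realization of degree $d$.*

*Proof.* The function $V(x)=\sum_{t\ge0}\|g^t(x)\|$ is lower semicontinuous on $\mathbb R^m$. It is finite exactly on the open domain of attraction, and it is continuous there. For $r>0$, the set $K=\{V\le r\}$ is compact, and it is a trapping region because $V(g(x))=V(x)-\|x\|$. For large $r$ it contains the given compact set. Convergence to the origin is uniform on $K$, so $\Lambda<1$. ∎

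In Corollary 2, the origin is mapped to a multiple of a positive Z-eigenvector of the new tensor. Unlike the passage to absolute values, this passage to positive weights keeps all cancellations.

## VI. Dynamics on the boundary of the domain of attraction

Theorem 3 concerns smoothly embedded subsystems. We next show that the threshold also governs a uniform system as a whole. Let $f(z)=Az^d$ with $A\ge0$, $f(\mathbf 1)>0$ and $n\ge2$, and put
$$T(z)=\frac{f(z)}{\mathbf 1^\top f(z)},\qquad z\in\Delta_n .$$

When $A>0$, this map describes the boundary of the domain of attraction. Indeed, $\log\mathbf 1^\top f(z)-d\log\mathbf 1^\top z$ is bounded for nonzero $z\ge0$. So the escape rate $\Gamma(z)=\lim_td^{-t}\log\mathbf 1^\top f^t(z)$, as in [19], is continuous and differs from $\log\mathbf 1^\top z$ by a bounded amount. It satisfies $\Gamma\circ f=d\,\Gamma$ and $\Gamma(rz)=\Gamma(z)+\log r$. Within the nonnegative orthant, the domain of attraction is therefore $\{\Gamma<0\}$. Radial projection conjugates $f$ on its boundary $\{\Gamma=0\}$ to $T$ on the closed simplex. For stochastic $A$, the boundary is the simplex itself.

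Recall that topological entropy is the exponential growth rate in $t$ of the largest number of trajectories that are pairwise $\varepsilon$-apart at some time up to $t$, in the limit $\varepsilon\to0$.

**Theorem 4.** *Let $A\in\mathbb R^{[d+1,n]}$ be nonnegative with $A\mathbf 1^d>0$.*

1. *For Lebesgue-almost every $z\in\Delta_n$, $\limsup_t\|DT^t(z)\|^{1/t}\le\sqrt d$.*
2. *On every compact $X\subset\Delta_n$ with $T(X)\subset X$, the topological entropy of $T$ is at most $\frac{n-1}2\log d$.*

*Moreover, for each $n\ge2$ there is $C_n$ such that, for every $d$, some positive stochastic tensor has entropy at least $\frac{n-1}2\log d-C_n$ on such a set.*

*Proof.* Let $\mathcal L(u)=\log\sum_ie^{u_i}$. Its gradient maps the hyperplane $\mathbf 1^\perp$ diffeomorphically onto $\Delta_n$. On this hyperplane, define
$$\Phi_t=\mathcal L\circ F^t,\qquad z_t=(\nabla\mathcal L)\circ F^t=T^t\circ\nabla\mathcal L .$$
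Derivatives of these two maps are taken within the hyperplane. By (2), the components of $F^t$ are convex and $\|\nabla\Phi_t\|\le d^t$. With $y=DF^t\,v$, convexity gives
$$v^\top\nabla^2\Phi_t\,v\ \ge\ \sum_iz_{t,i}(y_i-z_t^\top y)^2\ \ge\ \sum_iz_{t,i}^2(y_i-z_t^\top y)^2=\|Dz_t\,v\|^2. \tag{13}$$

For a ball $B\subset\mathbf 1^\perp$, the divergence theorem now yields
$$\int_B\|Dz_t\|^2\le\int_B\operatorname{tr}\nabla^2\Phi_t\le C_Bd^t.$$
So $\sum_{t\ge1}t^{-2}d^{-t}\|Dz_t\|^2$ is finite almost everywhere, which proves claim 1.

For claim 2, integrate (13) along a segment and apply the Cauchy–Schwarz inequality:
$$(\nabla\Phi_j(u)-\nabla\Phi_j(u'))^\top(u-u')\ge\|z_j(u)-z_j(u')\|^2.$$
As in Dudley's covering argument for convex bodies [20], consider $\Theta(u)=u+d^{-t}\sum_{j=0}^t\nabla\Phi_j(u)$. It satisfies $\|\Theta(u)-u\|\le2$ and
$$\|\Theta(u)-\Theta(u')\|^2\ge2d^{-t}\sum_{j=0}^t\|z_j(u)-z_j(u')\|^2.$$
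Thus $\varepsilon$-separated trajectories in $X$ give $\varepsilon d^{-t/2}$-separated points in a fixed bounded subset of $\mathbf 1^\perp$. For $\varepsilon\le1$, there are at most $C(d^{t/2}/\varepsilon)^{n-1}$ of them. This proves claim 2.

For the lower bound, all constants depend only on $n$. Take concentric closed $(n-1)$-dimensional cubes $X_0\subset\operatorname{int}X_1$ in $\Delta_n$ with parallel edges. Place $k^{n-1}$ parallel subcubes $Y_j$ in $X_0$, with side lengths and mutual distances at least $c/k$. Map each $Y_j$ homothetically onto $X_1$, and extend coordinatewise to a $Ck$-Lipschitz map $\Xi$ from the closed simplex to $X_1$.

Let $A_{\cdot,I}$ be the value of $\Xi$ at the empirical distribution of $I$. This tensor is positive and stochastic. The map $T$ takes values in $X_1$, and the variance bound gives $\|T-\Xi\|\le Ck/\sqrt d$. Take $k=\lfloor c'\sqrt d\rfloor$, with $c'$ so small that this error is less than $\operatorname{dist}(X_0,\partial X_1)$. The finitely many $d$ with $k=0$ are absorbed in $C_n$.

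For $y\in X_0$, Brouwer's theorem applied to $z\mapsto(\Xi|_{Y_j})^{-1}(y+\Xi(z)-T(z))$ gives $z\in Y_j$ with $T(z)=y$. So $T(Y_j)\supset X_0$ for every $j$, and every finite itinerary through the subcubes occurs. The entropy on $X_1$ is therefore at least $(n-1)\log k$. ∎

**Remark 3.** With signed weights, the induced map on directions can have entropy $(n-1)\log d$: apply the Chebyshev polynomial of degree $d$ to each affine coordinate. Positivity thus removes at least half of this entropy.

## VII. Examples and further discussions

Consider the logistic map $g(x)=\mu x(1-x)$ with $3<\mu<1+\sqrt6$, on the trapping region $K=[0.1,0.9]$. It is classical that every trajectory either lands on the fixed point $1-1/\mu$, whose multiplier is $2-\mu$, or converges to an attracting cycle of period two. Every invariant probability measure is therefore carried by these three points. Empirical measures of long trajectories accumulate on invariant measures, and $\log|g'|$ is upper semicontinuous. It follows that $\Lambda=\mu-2$. By Theorem 1, in this parameter range the map has a positive quadratic realization exactly when
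$$\mu<2+\sqrt2\approx3.414 .$$
The threshold lies strictly between the first two period doublings. So positive realizability can be lost while the qualitative dynamics stays the same.

Larger hyperedges restore it. For any $1<\mu<4$, put $y=x(1-x)$. On $(0,1)$,
$$g'(x)^2\,\frac{x(1-x)}{g(x)(1-g(x))}=\mu\,\frac{1-4y}{1-\mu y}\le\mu .$$
The fractions on the left telescope along trajectories, so $\Lambda^2\le\mu<4$ on any trapping interval in $(0,1)$. All these maps, including the chaotic ones, have positive stochastic realizations of degree four there.

Next, consider an Euler discretization $g(x)=x+h\,b(x)$ with $\deg b\le d$, which is the modeling framework of [1]. On any trapping region $K$ we have $\Lambda\le1+h\max_K\|Db\|$. Hence
$$h\max_K\|Db\|<\sqrt d-1$$
guarantees a positive stochastic realization of degree $d$, whatever the signs of the interactions.

## VIII. Conclusions

On a compact trapping region, a polynomial system of degree at most $d$ has an exact positive realization of degree $d$ if and only if its expansion rate is below $\sqrt d$. When nodes may be added, this inequality is the only constraint that positive weights impose. The same square root bounds the typical expansion rate and the entropy on the boundary of the domain of attraction of a positive uniform system. We have not determined the least number of nodes, whether the realized copy can be made attracting within the simplex, or which systems can be realized by supersymmetric tensors.
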